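\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}

\newcommand{\hybrid}{\ensuremath{\mathsf{Hybrid}}\xspace}
\newcommand{\hybridzero}{\ensuremath{\mathsf{Hybrid}_0}\xspace}
\newcommand{\kdis}{$k$\textsc{-dissemination}\xspace}
\newcommand{\kagg}{$k$\textsc{-aggregation}\xspace}
\newcommand{\klrout}{$(k,\ell)$\textsc{-routing}\xspace}
\newcommand{\NQ}{\mathcal{NQ}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hop}{\operatorname{hop}}

\title{A Short Proof of Universally Optimal Broadcast\\ in the HYBRID Distributed Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \hybrid model gives the $n$ nodes of a connected graph unlimited bandwidth along its edges, together with a global network that carries $O(\log n)$ short messages per node and round. Chang, Hecht, Leitersdorf, and Schneider proved that, on every such graph, the time needed to broadcast $k$ messages of $O(\log n)$ bits equals the \emph{neighborhood quality} $\NQ_k$ up to polylogarithmic factors. Their algorithm is deterministic and works even if a node initially knows no identifiers beyond its own and those of its neighbors.

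We give a short, self-contained proof of this theorem in the same generality, with the explicit upper bound $O(\NQ_k\log^2 n)$. The idea is to let a team of nearby nodes act as one node \emph{whose address is the list of its members}. Such an address is short enough for a team to transmit. A pointer-jumping algorithm for aggregating one value can therefore run unchanged on the teams, where it aggregates $k$ values. No network decomposition, cluster tree, or protocol for matching clusters is needed.

We also give short proofs of their matching lower bound and of their randomized unicast theorem. The latter assumes, as in the original, that the sources or the targets are sampled at random and that their numbers are suitably bounded.
\end{abstract}

\section{Introduction}

A mobile phone can exchange a lot of data with the devices next to it, and a little data with any device through the cellular network. The \hybrid model of Augustine, Hinnenthal, Kuhn, Scheideler, and Schneider~\cite{AHKSS20} describes networks of this kind. Its basic task is to make $k$ messages known to everybody. This takes about $\sqrt k$ rounds on the worst graphs, but much less when every node has many others nearby that can receive on its behalf.

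Garay, Kutten, and Peleg~\cite{GKP98} proposed to look for \emph{universally optimal} algorithms, which are nearly as fast as possible on each individual graph. Chang, Hecht, Leitersdorf, and Schneider~\cite{CHLS23} found one for broadcast in \hybrid, and showed that its running time is governed by a parameter $\NQ_k$. This theorem is the basis of their results on unicast, distances, and cuts. Its proof builds several layers of virtual structure, mainly because distant nodes must learn each other's identifiers before they can communicate. In this paper we show how to do without those layers.

\subsection{Our Contribution}

\paragraph{Broadcast and aggregation.}
We reprove the broadcast theorem~\cite[Theorem~1]{CHLS23} at full strength. The algorithm is deterministic, works in \hybridzero, and handles every connected graph, every $k$, and every placement of the messages. The aggregation theorem~\cite[Theorem~2]{CHLS23} follows from the same lemma. The whole proof is in Sections~\ref{sec:nq} and~\ref{sec:broadcast} and invokes no outside result. Table~\ref{tab:compare} compares it with the original.

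\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.24\textwidth}p{0.38\textwidth}p{0.29\textwidth}@{}}
\toprule
task & \cite{CHLS23} & this paper\\
\midrule
aggregating one value & neighborhood covers~\cite{RG20}, then the overlay tree of~\cite{GHSS17} & merging rings (proved here)\\
grouping nodes & ruling set, then splitting clusters to nearly equal size & ruling set (proved here)\\
\midrule
connecting groups & pruning the overlay tree & for all three tasks:\\
introducing members & matching internal binary trees & rerun the one-value\\
moving $k$ messages & up- and downcast with rebalancing & algorithm on the teams\\
\midrule
stated bound & $\tO(\NQ_k)$ & $O(\NQ_k\log^2 n)$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the broadcast upper bound.}
\label{tab:compare}
\end{table}

\paragraph{Unicast and lower bounds.}
Two further sections treat the remaining information dissemination results~\cite[Theorems~3 and~4]{CHLS23}. For unicast, one algorithm covers the three original parameter ranges, each of which has random sources or random targets. For the lower bounds, a count of transcripts replaces the reduction to the node communication problem. We do not revisit the results on shortest paths and cuts.

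\subsection{Notations}

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge2$ nodes and diameter $D$. We write $\hop(u,v)$ for the distance in $G$, and put
\[
\B_t(v)=\{u:\hop(u,v)\le t\},\qquad b(t)=\min_{v\in V}|\B_t(v)|.
\]
A \emph{word} has $O(\log n)$ bits, and $[n]=\{1,\dots,n\}$. The notation $\tO$ suppresses factors polylogarithmic in $n$. The abbreviation w.h.p.\ means with probability at least $1-n^{-c}$, for any desired constant $c$ and large $n$.

\subsection{Models}

Rounds are synchronous and computation is free. Each round offers two kinds of communication.
\begin{description}
\item[Local:] Neighbors in $G$ exchange messages of any length. Thus, by \emph{flooding} for $t$ rounds, every node $v$ learns everything known in $\B_t(v)$.
\item[Global:] Each node sends $O(\log n)$ one-word messages, addressed by identifier, and can receive $O(\log n)$ of them.
\end{description}

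\paragraph{Identifiers.}
In \hybrid the identifiers are $1,\dots,n$. In \hybridzero they are arbitrary distinct strings of a commonly known length $L=O(\log n)$, so $n\le 2^L$. There a node starts with its own identifier and those of its neighbors, and may address only identifiers it has learned. Every \hybridzero algorithm is also a \hybrid algorithm.

\subsection{Problems}

The following problems are from~\cite{CHLS23}. The parameters $k,\ell$ are positive integers.

\begin{definition}[\kdis]
A set $M$ of $k$ one-word messages is spread arbitrarily over the nodes. Every node has to learn $M$.
\end{definition}

\begin{definition}[\kagg]
A set $X$ of size $n^{O(1)}$ carries an associative and commutative operation $F$, and each node holds a vector in $X^k$. Every node has to learn the result of combining all $n$ vectors coordinatewise by $F$.
\end{definition}

\begin{definition}[\klrout]
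Let $k,\ell\le n$. Each source $s\in S\subseteq V$ has one word for each target $u\in T\subseteq V$, and $u$ has to learn it. The set $S$ is either \emph{arbitrary} of size $k$, or \emph{random}, containing each node independently with probability $k/n$. The same two options apply to $T$, with $\ell$ in place of $k$.
\end{definition}

\paragraph{Universal optimality.}
Following~\cite{GKP98,HWZ21,CHLS23}, we compare an algorithm with competitors that know $G$ and the locations of the messages, but not their contents. It is universally optimal if, for every graph and placement, no competitor is faster on worst-case contents by more than a polylogarithmic factor.

\subsection{Further Related Work}

The closest work is~\cite{CHLS23}, together with the preprint~\cite{CHL23} that it incorporates. From there we take the parameter $\NQ_k$, the use of a ruling set to find disjoint large balls, and communication between corresponding members of two groups. The two-ball argument in the lower bound is also from~\cite{CHLS23}. Borrowing the bandwidth of nearby helpers and routing through hashed intermediate nodes are techniques of Kuhn and Schneider~\cite{KS20}.

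Deterministic aggregation of a single word in $O(\log^2 n)$ rounds is not new. Gmyr, Hinnenthal, Scheideler, and Sohler~\cite{GHSS17} build overlays by merging components and pointer jumping. Feldmann, Hinnenthal, and Scheideler~\cite{FHS20} combine this with Euler tours in which each node simulates $O(1)$ positions. Hiraoka, Kitamura, and Izumi~\cite{HKI26} point out that the degree restriction of~\cite{GHSS17} is unnecessary in \hybridzero. Their remark would remove the neighborhood covers from the first row of Table~\ref{tab:compare}, but it leaves the other rows as they are.

Our version of the one-value algorithm combines Bor\r{u}vka's merging rule~\cite{Bor26}, Wyllie's pointer jumping~\cite{Wyl79}, and the successor swaps used for parallel Euler tours~\cite{AV84,AIS84}. The ruling set algorithm is that of Awerbuch, Goldberg, Luby, and Plotkin~\cite{AGLP89}. What we add is the use of member lists as addresses, which reduces $k$ values to one.

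\subsection{Roadmap}

Section~\ref{sec:overview} states the theorems. Section~\ref{sec:nq} introduces $\NQ_k$ and the ruling set. Sections~\ref{sec:broadcast}, \ref{sec:unicast}, and~\ref{sec:lower} deal with broadcast, unicast, and the lower bounds, in this order.

\section{Technical Overview}\label{sec:overview}

The parameter $\NQ_k$ is the least radius $t$ at which all balls have at least $k/t$ nodes, or $D$ if that is smaller. Our theorems are numbered as in~\cite{CHLS23}.

\paragraph{Multi-message broadcast upper bound.}

\begin{theorem}[Broadcast]\label{thm:broadcast}
A deterministic \hybridzero algorithm solves \kdis on every connected graph in $O(\NQ_k\log^2 n)$ rounds. The nodes need not know $k$ or $\NQ_k$ in advance.
\end{theorem}

\begin{theorem}[Aggregation]\label{thm:aggregation}
A deterministic \hybridzero algorithm solves \kagg on every connected graph in $O(\NQ_k\log^2 n)$ rounds.
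\end{theorem}

Let $t=\NQ_k$. A team of $\lceil k/t\rceil$ nearby nodes can send $O(k)$ words to another team in $O(t)$ rounds, provided that it knows who the members of that team are. We therefore define the address of a team to be its member list. The list has at most $k$ words, so forwarding an address costs no more than forwarding the data. Nearby teams learn each other's addresses through local edges.

The teams thus form a network just like \hybridzero, except that its words are $k$ times longer. In that network the entire set $M$ is a single value, and it remains to aggregate one value.

\paragraph{Multi-message unicast upper bound.}

\begin{theorem}[Unicast]\label{thm:unicast}
A randomized \hybrid algorithm solves \klrout w.h.p.\ within
\begin{enumerate}
\item[(1)] $\tO(\NQ_k)$ rounds, if $S$ is arbitrary, $T$ is random, and $\ell\le\NQ_k$;
\item[(2)] $\tO(\NQ_\ell)$ rounds, if $S$ is random, $T$ is arbitrary, and $k\le\NQ_\ell$;
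\item[(3)] $\tO(\max\{\NQ_k,\NQ_\ell\})$ rounds, if both are random and $k\ell\le n\,\NQ_k$.
\end{enumerate}
\end{theorem}

The original proof gives sources and targets individual helper sets, and needs a separate reduction when there are too many sources for that. We instead pool all the work arising in a cell of a partition and divide it evenly within the cell.

\paragraph{Information dissemination lower bounds.}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $0<p\le1$, and let $\NQ_k$ exceed a constant depending only on $p$. A \hybrid algorithm with success probability at least $p$, even one that knows $G$ and the input locations, needs $\Omega(\NQ_k/\log^2 n)$ expected rounds on worst-case contents for each of the following:
\begin{enumerate}
\item[(1)] \kdis, with any placement of the messages;
\item[(2)] \kagg, already when $F$ is the OR of bits;
\item[(3)] \klrout, with arbitrary or random sources, whenever $T$ contains a suitably chosen node $v$.
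\end{enumerate}
For random targets and failure probability below $(1-p)\ell/n$, the bound holds for the expected time conditioned on $v\in T$, and hence for the worst-case number of rounds.
\end{theorem}

The proof in~\cite{CHLS23} likewise sets aside bounded $\NQ_k$ as trivial, and handles random targets through the event that one particular node is sampled. Theorems~\ref{thm:broadcast} and~\ref{thm:lower} together give the universal optimality of the broadcast algorithm.

\section{The Graph Parameter Neighborhood Quality}\label{sec:nq}

\begin{definition}[Neighborhood quality]\label{def:nq}
$\NQ_k$ is the least integer $t\ge1$ such that $t\,b(t)\ge k$ or $b(t)=n$.
\end{definition}

This agrees with the formula $\max_v\min(\{t:|\B_t(v)|\ge k/t\}\cup\{D\})$ of~\cite{CHLS23}, because $t|\B_t(v)|$ increases with $t$, and $b(t)=n$ exactly when $t\ge D$.

\begin{lemma}[Rulers and cells, cf.~\cite{AGLP89}]\label{lem:rulers}
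Let $t\ge1$ be a known integer and let $\rho=2tL$. In $O(tL)$ rounds of local communication, one can deterministically partition $V$ into \emph{cells}, each with a \emph{ruler} that knows its cell, such that the cell $C$ of a ruler $r$ satisfies $\B_t(r)\subseteq C\subseteq\B_\rho(r)$.
\end{lemma}

\begin{proof}
At first every node is a candidate. In stage $j=1,\dots,L$, a candidate whose $j$th identifier bit is $1$ withdraws if a candidate whose $j$th bit is $0$ lies within $2t$ hops. The survivors are the rulers. Any two of them differ in some bit, so they are more than $2t$ hops apart. Each stage increases the distance from a node to the candidate set by at most $2t$, so every node has a ruler within $\rho$ hops.

By flooding, each node finds and joins its nearest ruler, breaking ties by identifier. A node of $\B_t(r)$ is more than $t$ hops from every other ruler, so it joins $r$.
\end{proof}

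\section{Universally Optimal Multi-Message Broadcast}\label{sec:broadcast}

\subsection{Basic Tools}

We describe the one-value algorithm without reference to the lengths of addresses and values, so that we can use it twice.

\begin{definition}[Addressed network]\label{def:network}
An \emph{addressed network} is a connected graph $H$ on at most $2^L$ vertices, which have distinct addresses from an ordered set. Each vertex knows $L$, its own address, and those of its neighbors. It also holds a \emph{value}, and values are added by an associative and commutative operation $\oplus$. There are two kinds of steps.
\begin{itemize}
\item In a \emph{local step}, neighbors in $H$ exchange arbitrary messages.
\item In a \emph{global step}, each vertex sends at most two packets to addresses it knows, and must be the recipient of at most two. A \emph{packet} consists of $O(1)$ addresses, values, and bits.
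\end{itemize}
\end{definition}

Give each vertex $v$ two \emph{ports} $v^-$ and $v^+$, named by its address and a sign, and order the names lexicographically. We maintain a permutation $\sigma$ of the ports, with the pointer $\sigma(x)$ stored at port $x$. The cycles of $\sigma$ are called \emph{rings}.

\begin{lemma}[Pointer jumping]\label{lem:ring}
Suppose every port holds an item that fits in a packet. In $O(L)$ global steps, every port can learn the minimum of the items on its ring if they are ordered, or their sum if they are values.
\end{lemma}

\begin{proof}
Let $\pi$ be an injective partial map on the ports, let $a(x)$ be the item of $x$, and let $*$ stand for $\min$ or $\oplus$. In a \emph{jump}, all ports $x$ with $\pi(x)$ defined simultaneously set
\[
a(x)\gets a(x)*a(\pi(x)),\qquad \pi(x)\gets\pi(\pi(x)).
\]
This takes two global steps: $x$ sends its name to $\pi(x)$, which replies. The map stays injective, so each port sends and receives at most one packet per step. By induction, after $j$ jumps $a(x)$ combines the first $2^j$ original items on the walk from $x$ along the original pointers, or all of them if the walk ends sooner. There are at most $2^{L+1}$ ports, and we make $L+1$ jumps.

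Starting from $\pi=\sigma$ gives the minimum, since repeated items do no harm. For a sum, first find the smallest port $z$ of each ring. Then start from $\sigma$ with the pointers into these ports removed, so that $z$ collects each item of its ring exactly once. Finally $z$ announces the sum by a minimum computation in which all other ports hold $\infty$.
\end{proof}

\begin{lemma}[One value]\label{lem:one}
In an addressed network, all vertices can deterministically learn the sum of all values, using a fixed schedule of $O(L)$ local and $O(L^2)$ global steps.
\end{lemma}

\begin{proof}
Begin with one ring $(v^-\,v^+)$ for each vertex $v$. Rings will only be merged, so the two ports of a vertex always share a ring. Name each edge of $H$ by the sorted pair of its addresses, and order the edges lexicographically. Repeat the following phase $L$ times.
\begin{enumerate}
\item Each ring finds its smallest port by Lemma~\ref{lem:ring}. Neighbors compare the results, and so learn which edges join different rings.
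\item Each ring selects its smallest outgoing edge $\{u,v\}$, if it has one, by Lemma~\ref{lem:ring}. The endpoint $u$ in the ring sends $v$ a \emph{request} containing $\sigma(u^+)$, in a local step. If two vertices request each other, the request from the larger address is ignored.
\item Each vertex $v$ goes through its requests in turn. For the request from $u$, it swaps the current pointers of $v^-$ and $u^+$. It then returns the new pointers to the requesters in one local step.
\end{enumerate}

The pointer of $v^-$ is changed only by $v$, and that of $u^+$ only by the single vertex that $u$ requests. Hence the outcome is the same as if the swaps, one per selected edge, were made sequentially.

The selected edges form a forest on the old rings. Indeed, the largest edge of a cycle is selected by neither of the two rings it joins, as each has a smaller outgoing edge on that cycle. Swapping the pointers of two ports on different rings turns these rings into one. By induction over the swaps, each forest edge therefore merges two rings, and each tree of the forest becomes a single ring.

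Since $H$ is connected, every ring selects an edge as long as there are several, and their number at least halves. After $L$ phases one ring remains. Put the value of $v$ on $v^+$ and a formal zero on $v^-$, and apply Lemma~\ref{lem:ring} once more. Each phase uses $O(1)$ local and $O(L)$ global steps.
\end{proof}

\subsection{Solving \texorpdfstring{\kdis and \kagg}{k-dissemination and k-aggregation}}

The graph $G$ with its identifiers is an addressed network. If values are single words, each step takes $O(1)$ rounds of \hybridzero. So Lemma~\ref{lem:one} computes a global count, minimum, or maximum in $O(\log^2 n)$ rounds. We now apply the same lemma with long addresses.

\begin{lemma}[One long value]\label{lem:long}
Let $k$ be known. Suppose each node of $G$ holds a value, values are added by an associative and commutative operation, and the sum over any set of nodes is encoded in $O(k)$ words. Then all nodes can deterministically learn the total in $O(\NQ_k\log^2 n)$ rounds of \hybridzero.
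\end{lemma}

\begin{proof}
Count the nodes. Then, for $t=1,2,\dots$, let each node explore one hop further and compute the minimum $b(t)$, until $t=\NQ_k$ is reached. This takes $O(tL^2)$ rounds. If $b(t)=n$, flooding for $t$ rounds finishes the task. Otherwise $b(t)\ge\beta$, where $\beta=\lceil k/t\rceil\le k$.

\paragraph{The network of teams.}
Apply Lemma~\ref{lem:rulers} with this $t$. The vertices of $H$ are the rulers, and two of them are adjacent if they are at most $2\rho+1$ hops apart. The rulers of two adjacent nodes of $G$ are equal or adjacent, so $H$ is connected.

The value of a ruler $r$ is the sum over its cell, which it obtains by flooding. Its \emph{team} consists of the $\beta$ nodes of $\B_t(r)$ with the smallest identifiers, and its \emph{address} is the sorted list of these identifiers. Teams lie in different cells, so they are disjoint and the addresses are distinct. We order addresses lexicographically. Both addresses and values have $O(k)$ words, and hence so does a packet.

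\paragraph{Local steps.}
A local step of $H$ is simulated by flooding for $2\rho+1=O(tL)$ rounds. One such flood at the start tells each ruler the addresses of its neighbors.

\paragraph{Global steps.}
Suppose $r$ has a packet for the address $(w_1,\dots,w_\beta)$. It cuts the packet into $\beta$ pieces of $O(t)$ words. By flooding for $t$ rounds, it gives its $i$th team member the $i$th piece and the identifier $w_i$. That member now knows $w_i$, and sends the piece there at one word per round. Each word is tagged with the identifier of $r$, the number of the packet, and its position in the piece. Another $t$ rounds of flooding bring all pieces to the receiving ruler.

A node belongs to at most one team, whose ruler sends and receives at most two packets. So the node sends and receives at most two global messages per round, and the whole step takes $O(t)$ rounds.

\paragraph{Total cost.}
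Running Lemma~\ref{lem:one} on $H$ takes $O(L)\cdot O(tL)+O(L^2)\cdot O(t)=O(tL^2)$ rounds. The rulers then flood the total for $\rho$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:broadcast}]
The messages are distinct words, so their number $k$ fits in a word, and we compute it by a global count. Then apply Lemma~\ref{lem:long} to subsets of $M$ under union.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aggregation}]
Apply Lemma~\ref{lem:long} to $X^k$, with $F$ acting coordinatewise.
\end{proof}

\section{Universally Optimal Multi-Message Unicast}\label{sec:unicast}

We use two standard facts. First, by the Chernoff bound, a binomial variable of mean $\mu$ is $O(\mu+\log n)$ w.h.p. Second, a uniformly random polynomial of degree less than $\kappa$ over a finite field takes independent uniform values at any $\kappa$ distinct points~\cite{WC81}.

Let $\kappa=\lceil\log_2 n\rceil$, and let $N$ be the power of two in $(n/2,n]$. Take the field of order $2^{2\kappa}\ge n^2$ and keep $\log_2N$ bits of each value of the polynomial. This gives a $\kappa$-wise independent function $g:[n]^2\to[N]$ that is described by $\kappa$ words.

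\begin{proof}[Proof of Theorem~\ref{thm:unicast}]
By Definition~\ref{def:nq}, $\NQ_k$ is nondecreasing in $k$, is at most $k$, and satisfies $\NQ_{\alpha k}\le\alpha\NQ_k$ for integers $\alpha\ge1$. Put $q=\max\{\NQ_k,\NQ_\ell\}$. In case (1) we have $\ell\le\NQ_k\le k\le n$, so $q=\NQ_k$ and $k\ell\le qn$. Case (2) is symmetric. Thus $k\ell\le qn$ in all three cases, and the goal is $\tO(q)$ rounds.

\paragraph{Algorithm.}
Broadcast $S$ and $T$ by Theorem~\ref{thm:broadcast}. Let $m=\max\{|S|,|T|,1\}$ and compute $t=\NQ_m$ as in Lemma~\ref{lem:long}. If $b(t)=n$, flood for $t$ rounds and stop. Otherwise apply Lemma~\ref{lem:rulers}, so that every cell $C$ has at least $m/t$ nodes.

The ruler of $C$ collects the messages that start in $C$, each labeled with its source--target pair $(s,u)$. It also creates a \emph{query} $(s,u)$ for each $s\in S$ and $u\in T\cap C$. It divides these jobs evenly among the nodes of $C$, so that no node gets more than
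\[
\lambda=\max_C\left\lceil\frac{|S\cap C|\,|T|}{|C|}+\frac{|T\cap C|\,|S|}{|C|}\right\rceil\le 2n
\]
of them. The nodes compute $\lambda$ as a global maximum, and node $1$ draws and broadcasts $g$.

For $\lambda$ rounds, every node sends its next message $(s,u)$ to node $g(s,u)$. Then, for $\lambda$ pairs of rounds, every node sends its next query $(s,u)$ and its own identifier to $g(s,u)$, which returns the message. Flooding for $2\rho$ rounds delivers the messages to the targets. The total time is $\tO(t+\lambda)$.

\paragraph{Congestion.}
A round of messages or queries involves at most $n$ labels. They are distinct and chosen independently of $g$. A given node is thus addressed $\kappa$ or more times with probability at most
\[
\binom n\kappa N^{-\kappa}\le\frac{2^\kappa}{\kappa!}=n^{-\omega(1)}.
\]
By a union bound over $n$ nodes and at most $4n$ such rounds, the capacities are respected w.h.p. A round of replies only reverses a round of queries.

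\paragraph{Running time.}
W.h.p.\ $|S|=O(k\log n)$ and $|T|=O(\ell\log n)$, and so $t=\tO(q)$. By symmetry it suffices to bound the first fraction in $\lambda$. If $S$ is arbitrary, then $\ell\le q$, and the fraction is at most $|T|=\tO(q)$.

Suppose $S$ is random. The partition depends on $S$ only through $t\le n$, so all possible cells belong to a fixed family of at most $n^2$ sets. W.h.p.\ each of them satisfies $|S\cap C|=O(k|C|/n+\log n)$. Hence
\[
\frac{|S\cap C|\,|T|}{|C|}=O\!\left(\frac{k|T|}{n}+\frac{m}{|C|}\log n\right)=\tO\!\left(\frac{k\ell}{n}+t\right)=\tO(q).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Preliminaries}

Fix an integer $\gamma=\Theta(\log^2 n)$ such that there are at most $2^\gamma$ possibilities for what a node receives globally in one round. Let $d=\NQ_k-1\ge1$ and $h=\lfloor d/(4\gamma)\rfloor$.

\begin{lemma}\label{lem:bottleneck}
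There are nodes $v_1,v_2$ whose balls of radius $h$ are disjoint and have fewer than $k/d$ nodes each. Let $v$ be either of them. Suppose that nodes outside $\B_h(v)$ hold at least $k/2$ uniformly random bits, independent of each other and of all other inputs. Then, in any \hybrid algorithm, $v$ outputs all these bits correctly within $h$ rounds with probability at most $2^{-k/4}$.
\end{lemma}

\begin{proof}
As $d<\NQ_k$, we have $b(d)<k/d$ and $b(d)<n$. Choose $v_1$ with $|\B_d(v_1)|=b(d)$. This ball is not all of $V$, and $3h+1\le d$. So some node $v_2$ is exactly $2h+1$ hops from $v_1$, and $\B_h(v_1)$ and $\B_h(v_2)$ are disjoint subsets of $\B_d(v_1)$.

Fix the coins of the algorithm and all other inputs. Call the global messages received in $\B_h(v)$ during the first $h$ rounds the \emph{transcript}. By induction on $i\le h$, it determines the states of all nodes in $\B_{h-i}(v)$ after $i$ rounds. In particular it determines any output of $v$ up to round $h$. There are at most $2^{\gamma hk/d}\le2^{k/4}$ transcripts. So $v$ is correct for at most $2^{k/4}$ of the at least $2^{k/2}$ equally likely bit strings.
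\end{proof}

\subsection{Universal Lower Bounds for Information Dissemination}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $k>d\,b(d)\ge d$. Since $\NQ_k$ is large in terms of $p$, we may assume $d\ge4$ and $2^{-k/4}+16/k\le p/2$. In each case we choose a node $v$ and random contents.
\begin{enumerate}
\item[(1)] Let the $i$th message be $(i,x_i)$, with independent uniform bits $x_i$. Choose $v\in\{v_1,v_2\}$ so that at least $k/2$ messages start outside $\B_h(v)$. This is possible because the two balls are disjoint.
\item[(2)] Give $v_2$ a uniform vector of $k$ bits, give all other nodes the zero vector, and take $v=v_1$.
\item[(3)] Let all messages be independent uniform bits. For a fixed source set, choose $v$ as in (1). For random sources take $v=v_1$. As $k\le n$, the number of sources outside $\B_h(v)$ has mean at least $k-k/d\ge3k/4$ and variance at most $k$. By Chebyshev's inequality, it is below $k/2$ with probability at most $16/k$.
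\end{enumerate}
Apply Lemma~\ref{lem:bottleneck}, after conditioning on $S$ if it is random. In every case, the algorithm finishes correctly within $h$ rounds with probability at most $2^{-k/4}+16/k\le p/2$. It therefore runs longer with probability at least $p/2$, and its expected time is at least
\[
\frac p2\,(h+1)\ge\frac{pd}{8\gamma}=\Omega\!\left(\frac{\NQ_k}{\log^2 n}\right).
\]
By averaging, the same holds for some fixed contents.

For random targets, the event $v\in T$ has probability $\ell/n$ and is independent of the sources and contents. An algorithm that fails with probability below $(1-p)\ell/n$ thus succeeds with probability at least $p$ conditioned on this event. The argument above applies under that conditioning.
\end{proof}

\end{document}
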